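# A rate barrier for ADMM and a locally factorially convergent alternative in continuous-time distributed model predictive control

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies how fast a continuous-time optimal control problem can be solved by agents that exchange trajectories instead of models. The subsystems are nonlinear, control-affine and coupled through their drift terms, with box constraints on the controls. The solution is assumed to satisfy a second-order condition and a switching condition.

For a sufficiently large penalty, the alternating direction method of multipliers (ADMM) converges locally R-linearly in the supremum norm. At the setpoint, its worst-case rate is never better than $\sqrt{d/(d+1)}$, where $d$ is the largest out-degree of the coupling graph.

A scheme with the same local problems, a different coordination step and $O(\log q)$ global summations reduces a sufficiently small initial error by the factor $M^q/q!$ in $q$ iterations, where $M$ depends on the problem. On a linear example, every method that combines local solutions with time-independent coefficients needs asymptotically at least half as many iterations.

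## 1 Introduction

In distributed model predictive control (DMPC), the agents of a network jointly solve an optimal control problem (OCP) at every sampling instant. Each iteration requires an exchange of predicted trajectories. The convergence rate therefore determines how much communication a given control performance costs.

Bestler and Graichen [1] proposed an ADMM-based DMPC scheme for state-coupled nonlinear systems in continuous time. Their stability theorems assume Q-linear or R-linear convergence of ADMM in the supremum norm, and they leave open whether either property holds. The same gap is pointed out in [2]. The general theory of nonconvex ADMM [3, 4] requires a smooth block, which this splitting does not have. A local result with nonconvex constraints is available in finite dimensions [5].

Later DMPC schemes replace ADMM by methods with a provable linear rate. Examples are decentralized sequential quadratic programming in discrete time [2] and sensitivity-based iterations [6, 7]. The continuous-time analysis in [6] requires a short horizon. Locally quadratic convergence is attained by ALADIN [8], but each of its steps requires a coupled quadratic program, which is solved centrally or by inner iterations [9]. Krylov and Anderson acceleration of ADMM have been studied for finite-dimensional convex problems [10, 11]. None of these works gives a superlinear bound in the total number of trajectory exchanges for a constrained nonlinear OCP in continuous time.

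This paper shows that a linear rate is a limitation of ADMM and not of the decomposition. It considers control-affine subsystems with drift coupling and box constraints on the controls, near a solution that satisfies Assumptions 1 and 2 below, with a penalty above a threshold.

- ADMM converges locally R-linearly. At the setpoint, and also for affine coupling or zero terminal cost, its worst-case rate is at least $\sqrt{d/(d+1)}$. On some graphs, the Q-linear estimate assumed in [1] fails for every penalty (Theorem 1 and Corollary 1).
- A modified scheme converges locally at the rate $M^q/q!$, for any horizon (Theorem 2). This is the rate at which Picard iteration solves an initial value problem. The constant $M$ depends on the problem, including its size. For linear dynamics and convex costs, an ADMM start-up phase removes the restriction on the initial guess (Corollary 2).
- With uniform regularity, fast sampling and a good first guess, the resulting DMPC scheme is exponentially stabilizing for large $q$. Its cost exceeds the centralized MPC bound by $O(M^q/q!)$ (Theorem 3).
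- Among methods that combine local solutions with time-independent coefficients, the worst-case iteration count is asymptotically optimal up to a factor of two (Theorem 4).

Several ingredients are known. The rotation behind the rate barrier is that of the Douglas–Rachford method for two subspaces [12]. The coordination step is a form of interaction prediction [13], and the extrapolation is the regularized one of [14]. Superlinear convergence for compact linear equations is classical [15, 16], and Lemma 4 follows the determinant approach of [15]. For smooth nonlinear equations with compact structure, superlinear convergence of Broyden's method is shown in [17].

Section 2 states the problem and Section 3 describes the two distributed schemes. Section 4 contains the convergence and stability analysis. Section 5 compares the barrier with the data of [1] and proves the lower bound. Section 6 concludes the paper.

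The Euclidean norm is written $\|\cdot\|$. The norms of $L^1$, $L^2$ and $L^\infty$ on $[0,T]$ are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$. As in [1], plant variables are underlined.

## 2 System description and centralized problem

### 2.1 Problem formulation

The subsystems $i\in\mathcal V$ are the nodes of a finite, weakly connected directed graph. Subsystem $i$ is influenced by the nodes $\mathcal N_{i\gets}$ and influences the nodes $\mathcal N_{i\to}$. Let $d_i=|\mathcal N_{i\to}|$ and $d=\max_id_i\ge1$. The dynamics are

$$\dot x_i=a_i(x_i,v_i)+B_i(x_i)u_i,\qquad v_i=[x_j]_{j\in\mathcal N_{i\gets}}. \tag{1}$$

Stack the variables and put $y=(x,v)$ and $f(y,u)=a(y)+B(x)u$. The coupling reads $v=\hat Ex$ with a selection matrix $\hat E$. Define

$$E=\begin{bmatrix}I\\ \hat E\end{bmatrix},\qquad G=\begin{bmatrix}-\hat E^{\mathsf T}\\ I\end{bmatrix}.$$

Let $P$ be the orthogonal projector onto the range of $E$. Then $P^\perp=I-P$ projects onto the range of $G$.

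At the plant state $\underline x_k$, the centralized OCP is

$$\begin{aligned}\min_u\quad&J=V(x(T))+\int_0^Tl(x,u)\,\mathrm d\tau\\ \text{s.t.}\quad&\dot x=f(Ex,u),\quad x(0)=\underline x_k,\quad u(\tau)\in U,\end{aligned}\tag{2}$$

where $l(x,u)=\ell(x)+\frac12\|u\|^2$, $\ell=\sum_i\ell_i(x_i)$ and $V=\sum_iV_i(x_i)$.

The set $U$ is a product of closed, possibly unbounded intervals that contain zero in their interiors. Positive diagonal control weights are covered by scaling $u$. The functions $a,B,\ell,V$ are of class $C^3$, with $\ell,V\ge0$, and $a,\ell,V$ vanish at the origin. Both examples of [1] belong to this class.

Let $H(y,u,\lambda)=l(x,u)+\lambda^{\mathsf T}f(y,u)$, and let sat denote the projection onto $U$. An extremal $\xi^*=(x^*,\lambda^*)$ of (2) satisfies the dynamics together with

$$\begin{gathered}-\dot\lambda^*=E^{\mathsf T}H_y,\qquad \lambda^*(T)=V_x(x^*(T)),\\ u^*=\operatorname{sat}(\sigma^*),\qquad \sigma^*=-B(x^*)^{\mathsf T}\lambda^*.\end{gathered}\tag{3}$$

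Subscripts denote derivatives. Note that $H_{uu}=I$ and $H_{uv}=0$.

### 2.2 Regularity of the centralized solution

Fix an extremal and put $y^*=Ex^*$. In all linearized equations, the coefficients are evaluated along this extremal. The first assumption limits the time that the controls spend close to a switch.

**Assumption 1.** *There are $c_1>0$ and $\kappa\in(0,1]$ with the following property. For each $\epsilon>0$, the set of times at which some component of $\sigma^*$ is within $\epsilon$ of one of its bounds has measure at most $c_1\epsilon^\kappa$.*

Conditions of this type are common in the analysis of semismooth Newton methods [18]. Assumption 1 holds with $\kappa=1$ if the bounds are never reached or are met with nonzero slope.

Let $\chi(\tau)$ be the diagonal projector onto the control components for which $\sigma^*(\tau)$ lies strictly between the bounds. A *variation* is a pair $(\delta u,\delta v)\in L^2$ with $\delta u=\chi\,\delta u$. It determines $\delta y=(\delta x,\delta v)$ through $\delta\dot x=f_y\delta y+B\delta u$ and $\delta x(0)=0$. The second variation is

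$$\mathcal Q=\delta x(T)^{\mathsf T}V_{xx}\delta x(T)+\int_0^T\delta y^{\mathsf T}H_{yy}\delta y+2\,\delta u^{\mathsf T}H_{ux}\delta x+\|\delta u\|^2\,\mathrm d\tau .$$

**Assumption 2.** *There is $c_2>0$ such that $\mathcal Q\ge c_2\|\delta u\|_2^2$ for all variations with $\delta v=\hat E\delta x$.*

This is the usual second-order sufficient condition for the centralized problem.

**Lemma 1.** *Under Assumption 2, there are $\rho_0,c_3>0$ such that all variations satisfy*

$$\mathcal Q+\rho_0\|P^\perp\delta y\|_2^2\ge c_3\big(\|\delta u\|_2^2+\|\delta y\|_2^2\big). \tag{4}$$

*If $\mathcal Q\ge\|\delta u\|_2^2$ for all variations, then every $\rho_0>0$ is admissible.*

**Proof.** Put $r=\delta v-\hat E\delta x=G^{\mathsf T}P^\perp\delta y$. Compare the variation with the one that has the same $\delta u$ and $r=0$. By Gronwall's inequality, their states differ uniformly by at most $K\|r\|_2$, for some constant $K$. Hence, after enlarging $K$,

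$$\|\delta y\|_2\le K(\|\delta u\|_2+\|r\|_2),\qquad \mathcal Q\ge c_2\|\delta u\|_2^2-K\|r\|_2(\|\delta u\|_2+\|r\|_2).$$

Young's inequality gives (4). The first of these bounds also gives the last claim. ∎

Take $\delta u=0$ and concentrate $\delta v$ near a time $\tau$, keeping its $L^2$ norm fixed. Then $\delta x\to0$ uniformly, and (4) yields

$$v^{\mathsf T}H_{vv}(\tau)v+\rho_0\|P^\perp(0,v)\|^2\ge c_3\|v\|^2\qquad\text{for all }\tau\text{ and }v. \tag{5}$$

In two cases, Assumption 2 holds automatically and every $\rho_0>0$ is admissible. The first is linear dynamics with convex costs. The second is the zero extremal at $\underline x_k=0$, which also satisfies Assumption 1.

## 3 Decomposition and distributed schemes

### 3.1 Decomposition and ADMM

Following [1], agent $i$ treats $v_i=[v_{ji}]_{j\in\mathcal N_{i\gets}}$ as an additional control. The consistency constraint $y=Ez$ is adjoined with a multiplier $\mu$ and a penalty $\rho>0$. With $s=Ez+\mu/\rho=(s_x,s_v)$, the minimization of the augmented Lagrangian becomes

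$$\min_{u,v}\ J+\frac\rho2\|y-s\|_2^2\qquad\text{s.t.}\quad\dot x=f(y,u),\quad x(0)=\underline x_k,\quad u(\tau)\in U. \tag{6}$$

This problem separates into one OCP per agent. Its optimality conditions are the dynamics and

$$\begin{aligned}-\dot\lambda&=H_x+\rho(x-s_x),&\lambda(T)&=V_x(x(T)),\\ 0&=H_v+\rho(v-s_v),& u&=\operatorname{sat}(-B(x)^{\mathsf T}\lambda).\end{aligned}\tag{7}$$

ADMM continues with $Ez^+=P(y-\mu/\rho)$ and $\mu^+=\mu+\rho(Ez^+-y)$. Since $P\mu^+=0$, we assume $P\mu=0$ from the start. Then $s$ determines $(z,\mu)$ through $Ez=Ps$ and $\mu=\rho P^\perp s$, and one ADMM iteration is

$$s^+=\Phi(s):=Py+P^\perp(s-y). \tag{8}$$

By (3), the extremal solves (7) for

$$s^*=Ex^*+\tfrac1\rho\,G\,a_v(Ex^*)^{\mathsf T}\lambda^*, \tag{9}$$

and $\Phi(s^*)=s^*$.

### 3.2 Distributed solution by prediction and extrapolation

In (7), the copies $v$ respond to $s$ instantaneously, whereas $x$ and $\lambda$ respond only through integration. The modified coordination step uses only $x$ and $\lambda$. It inserts them into (9):

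$$s^+=\Psi(s):=Ex+\tfrac1\rho\,G\,a_v(Ex)^{\mathsf T}\lambda . \tag{10}$$

This iteration need not converge on its own. It is therefore run in cycles of growing length, and each cycle ends with an extrapolation. In the following algorithm, $s_i$ denotes the part of $s$ that enters the OCP of agent $i$.

---

**1) Local initialization**

- Choose $\rho$, an iteration budget $\hat q$ and an initial guess $s_i$. Set $q=0$.

**2) Local minimization and prediction**

Set $m=\min\{1+\lfloor\kappa q/2\rfloor,\ \hat q-q\}$ and $s_i^0=s_i$. For $\nu=1,\dots,m$:

- Solve the local part of (6) with data $s_i^{\nu-1}$ to obtain $(x_i,\lambda_i)$.
- Receive $x_j$ from $j\in\mathcal N_{i\gets}$ and evaluate $\mu_{ji}=(\partial a_i/\partial v_{ji})^{\mathsf T}\lambda_i$ at these states.
- Receive $\mu_{ij}$ from $j\in\mathcal N_{i\to}$ and set
$$s_i^\nu=\Big(x_i-\tfrac1\rho\textstyle\sum_{j\in\mathcal N_{i\to}}\mu_{ij},\ \big[x_j+\tfrac1\rho\mu_{ji}\big]_{j\in\mathcal N_{i\gets}}\Big).$$

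**3) Extrapolation**

- Put $r^\nu=s^\nu-s^{\nu-1}$ and $\omega=\big(\sum_i\|r_i^1\|_\infty\big)^{1+\kappa}$.
- Compute a minimizer $w\in\mathbb R^m$ of
$$\Big\|\sum_\nu w_\nu r^\nu\Big\|_2^2+\omega^2\|w\|^2\qquad\text{s.t.}\quad\sum_\nu w_\nu=1. \tag{11}$$
- Set $s_i=\sum_\nu w_\nu s_i^\nu$ and increase $q$ by $m$.

**4) Termination**

- If $q<\hat q$, return to 2). Otherwise, compute $u_i$ from (6) with data $s_i$.

---

As in ADMM, each iteration sends one trajectory in each direction along every edge. Step 3) needs the network-wide sums of the local $m\times m$ Gram matrices and of one scalar. These sums can be formed along a spanning tree, and they occur only $O(\kappa^{-1}\log\hat q)$ times. For comparison, the stopping criterion of [1] uses a global step in every iteration.

## 4 Convergence and distributed MPC stability

### 4.1 Preliminaries

From now on, $K$ denotes constants that may change from line to line. They depend only on the problem data, on $\rho,\kappa,c_1,c_2,c_3$, and on a bound for $\|\xi^*\|_\infty$.

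The linearization of (7) at $s^*$ in a direction $e=(e_x,e_v)$ is

$$\begin{aligned}\delta\dot x&=f_y\delta y+B\delta u,\\ -\delta\dot\lambda&=H_{xy}\delta y+H_{xu}\delta u+f_x^{\mathsf T}\delta\lambda+\rho(\delta x-e_x),\\ 0&=H_{vy}\delta y+f_v^{\mathsf T}\delta\lambda+\rho(\delta v-e_v),\\ \delta u&=-\chi\,(H_{ux}\delta x+B^{\mathsf T}\delta\lambda),\end{aligned}\tag{12}$$

with $\delta x(0)=0$ and $\delta\lambda(T)=V_{xx}\delta x(T)$. This is the optimality system for minimizing $\mathcal Q+\rho\|\delta y-e\|_2^2$ over all variations.

**Lemma 2.** *Let Assumptions 1 and 2 hold and let $\rho\ge\rho_0$. Then (12) is uniquely solvable, and $e\mapsto(\delta x,\delta\lambda)$ is bounded from $L^2$ to $H^1$. For small $\|e\|_\infty$, the conditions (7) with $s=s^*+e$ have exactly one solution in a fixed $L^\infty$-neighborhood of the extremal. This solution is a strict local minimizer of (6), and*

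$$\|(y,\lambda)-(y^*,\lambda^*)-(\delta y,\delta\lambda)\|_\infty\le K\|e\|_\infty^{1+\kappa},\qquad\|u-u^*\|_\infty\le K\|e\|_\infty .$$

**Proof.** See Appendix A.1. ∎

The maps $\Phi$ and $\Psi$ are understood with this local solution. If (6) is convex, it is the global minimizer.

By (5), the matrix $\Theta(\tau)=(I+H_{vv}(\tau)/\rho)^{-1}$ exists and is Lipschitz in $\tau$. Put $W_0=\operatorname{diag}(0,\Theta)$. The third line of (12) shows that $\delta y-W_0e$ is a pointwise linear function of $(\delta x,\delta\lambda)$ with Lipschitz coefficients. Lemma 2 therefore gives, in $L^\infty$,

$$\begin{aligned}\Phi(s^*+e)&=s^*+\mathcal Ae+O(\|e\|_\infty^{1+\kappa}),\\ \Psi(s^*+e)&=s^*+\mathcal Se+O(\|e\|_\infty^{1+\kappa}),\end{aligned}\tag{13}$$

where

$$\begin{aligned}\mathcal A&=A_0(\cdot)+\mathcal K,\qquad A_0(\tau)=P^\perp+(P-P^\perp)W_0(\tau),\\ \mathcal Se&=E\delta x+\tfrac1\rho G\big(H_{vy}E\delta x+f_v^{\mathsf T}\delta\lambda\big).\end{aligned}\tag{14}$$

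Both $\mathcal K$ and $\mathcal S$ are bounded from $L^2$ to $H^1$, and hence compact on $L^2$ and on $L^\infty$. The two schemes behave differently because of the multiplication operator $A_0$.

### 4.2 The rate of ADMM

Let $|s|$ denote the supremum norm of the pair $(z,\mu)$ associated with $s$. Assumptions 5 and 6 of [1] are, respectively,

$$|s^q-s^*|\le C\,|s^{q-1}-s^*|, \tag{15}$$

$$|s^q-s^*|\le C_0C^q\,|s^0-s^*|, \tag{16}$$

with $C<1$. Put $\gamma_d=\sqrt{d/(d+1)}$.

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $\rho\ge\rho_0$.*

*(i) If $\rho\ge2\rho_0$, the spectral radius $r(\mathcal A)$ on $L^\infty$ is less than one. For every $C\in(r(\mathcal A),1)$, the estimate (16) holds on a neighborhood of $s^*$.*

*(ii) Suppose that $H_{vv}(\tau_0)=0$ for some $\tau_0\in[0,T]$. Then, for every $q$,*

$$\limsup_{s^0\to s^*}\frac{|s^q-s^*|}{|s^0-s^*|}\ge\gamma_d^{\,q}.$$

*In particular, (16) can hold on a neighborhood of $s^*$ only if $C\ge\gamma_d$. Moreover, (15) can hold on a neighborhood only if*

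$$\Big|\rho\sqrt{d_j+1}-\frac1{\rho\sqrt{d_j+1}}\Big|<\frac1{\sqrt{d_j}}\qquad\text{whenever }d_j\ge1. \tag{17}$$

**Proof.** (i) Pass to complex spaces and let $|\zeta|\ge1$. Suppose that $\mathcal Ae=\zeta e$. By (8),

$$\zeta Pe=P\delta y,\qquad(1-\zeta)P^\perp e=P^\perp\delta y. \tag{18}$$

Testing the optimality system (12) with its own solution gives $\mathcal Q=\rho\langle\delta y,e-\delta y\rangle$.

If $\zeta\ne1$, put $\beta=1/\zeta-1$. Then $e-\delta y=\beta P\delta y+\beta^{-1}P^\perp\delta y$. From $|\beta+1|\le1$ we obtain $\operatorname{Re}\beta\le0$ and $\operatorname{Re}\beta^{-1}\le-\frac12$. Consequently,

$$\mathcal Q+\tfrac\rho2\|P^\perp\delta y\|_2^2\le0 .$$

By (4) we have $\delta y=0$, and (18) gives $e=0$.

If $\zeta=1$, then $P^\perp\delta y=0$ and $P(e-\delta y)=0$, so $\mathcal Q=0$. Hence $\delta y=0$, $\delta u=0$ and $Pe=0$. The last identity means $e_x=-\hat E^{\mathsf T}e_v$. Now (12) reduces to

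$$\rho e_v=f_v^{\mathsf T}\delta\lambda,\qquad-\delta\dot\lambda=E^{\mathsf T}f_y^{\mathsf T}\delta\lambda,\qquad\delta\lambda(T)=0 .$$

Thus $\delta\lambda=0$ and again $e=0$.

The same argument applies to the matrix $A_0(\tau)$. Here $\delta y=W_0(\tau)e=(0,v)$, the form $\mathcal Q$ is replaced by $\bar v^{\mathsf T}H_{vv}v$, and (5) replaces (4). For $\zeta=1$, the identities $\delta y=0$ and $Pe=0$ give $e=0$ directly.

Therefore $\zeta-A_0(\tau)$ is invertible for every $\tau$, uniformly by continuity. Since $\mathcal K$ is compact, $\zeta-\mathcal A$ is Fredholm of index zero. It is injective and hence invertible. This proves $r(\mathcal A)<1$.

Choose $C_1\in(r(\mathcal A),C)$ and use the equivalent norm $\sup_qC_1^{-q}\|\mathcal A^qe\|_\infty$. By (13), $\Phi$ reduces small errors in this norm by at least the factor $C$. This gives (16).

(ii) At $\tau_0$, the matrix $W_0$ is the projector $\Pi$ onto the copies. Thus $A_0(\tau_0)=P\Pi+P^\perp(I-\Pi)$. This matrix acts separately on each scalar component of $x_j$ together with its $d_j$ copies. For $d_j=0$ the block is zero. Otherwise, consider the orthonormal vectors

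$$b_1=\frac{(1,1,\dots,1)}{\sqrt{d_j+1}},\qquad b_2=\frac{(d_j,-1,\dots,-1)}{\sqrt{d_j(d_j+1)}} .$$

On this block, $P$ projects onto $b_1$, and $I-\Pi$ projects onto $b_1\sin\theta_j+b_2\cos\theta_j$, where $\cos\theta_j=\gamma_{d_j}$. Hence $A_0(\tau_0)$ vanishes on the orthogonal complement of $b_1,b_2$. On their span it equals

$$\cos\theta_j\begin{bmatrix}\cos\theta_j&-\sin\theta_j\\ \sin\theta_j&\cos\theta_j\end{bmatrix}. \tag{19}$$

For fixed $q$, the operator $\mathcal A^q-A_0(\cdot)^q$ is bounded from $L^2$ to $L^\infty$. Apply it to $e=\phi(\tau)b$, where $b$ is a fixed vector and $\phi$ is a smooth bump of height one whose support shrinks to $\tau_0$. The result tends to zero. Therefore

$$|\mathcal A^q|\ge|A_0(\tau_0)^q|\ge\gamma_d^{\,q}$$

in the induced norms. Since $\mathcal A^q$ is the derivative of $\Phi^q$ at $s^*$, the first two claims follow.

Likewise, (15) implies $|A_0(\tau_0)|<1$. Put $\varsigma=\rho\sqrt{d_j+1}$. In coordinates that are orthonormal for $(z,\mu)$, the off-diagonal entries of (19) are multiplied by $\varsigma^{-1}$ and $\varsigma$. If a $2\times2$ matrix has norm less than one, its squared Frobenius norm is less than $1+\det^2$. Here this reads

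$$2\cos^4\theta_j+\sin^2\theta_j\cos^2\theta_j\,(\varsigma^2+\varsigma^{-2})<1+\cos^4\theta_j ,$$

which is (17). ∎

The restrictions on (15) and (16) do not depend on which solution of (7) the agents select. Either estimate keeps $s$ and $s^+$ close to $s^*$, so $y=Ps^++P^\perp(s-s^+)$ is close to $y^*$. Backward integration of (7) then shows that $\lambda$ is close to $\lambda^*$. The selected solution is thus the one in Lemma 2.

The condition $H_{vv}(\tau_0)=0$ holds if $a$ is affine in $v$. It also holds if $V=0$, because then $\lambda^*(T)=0$. Finally, it always holds at the setpoint.

**Corollary 1.** *Consider any system of Section 2.1 at $\underline x_k=0$, with any $T,\rho>0$. Then (16) holds near $s^*$ for some $C<1$, but for no $C<\gamma_d$. If the graph has nodes with $d_i=1$ and $d_j\ge7$, then (15) holds on no neighborhood of $s^*$.*

**Proof.** At the zero extremal, Theorem 1 applies with every $\rho_0>0$. Condition (17) requires $\rho>0.43$ for $d_i=1$ and $\rho<0.43$ for $d_j\ge7$. ∎

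In the worst case, ADMM thus needs at least $2d\ln(1/\epsilon)$ iterations to reduce the error by a factor $\epsilon$, however weak the coupling is. The value $\gamma_d$ is sharp. At the setpoint, integration of (12) gives $\|\mathcal K\|_{L^\infty\to L^\infty}=O(T)$, and hence $r(\mathcal A)\le\gamma_d+O(T)$ as $T\to0$.

### 4.3 Factorial convergence

The operator $\mathcal S$ has no instantaneous part, but it may have eigenvalues outside the unit disc. The next lemma states the two properties that the extrapolation needs.

**Lemma 3.** *Under the hypotheses of Lemma 2, the singular values of $\mathcal S$ on $L^2$ satisfy $\operatorname{sv}_j(\mathcal S)\le K/j$. Moreover,*

$$\|\mathcal Se\|_\infty\le K\|e-\mathcal Se\|_2 . \tag{20}$$

*In particular, $\|(I-\mathcal S)^{-1}\|\le K$ on both $L^2$ and $L^\infty$.*

**Proof.** Replace $\mathcal Se\in H^1$ by its means on $j$ equal subintervals. This gives an approximation of $\mathcal S$ with rank at most $j\dim y$ and error at most $K/j$. The singular value bound follows.

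Put $g=e-\mathcal Se$ and insert $e=\mathcal Se+g$ into (12). By (14), the third line becomes $\delta v-\hat E\delta x=\Theta g_v$. The first two lines become

$$\begin{aligned}\delta\dot x&=f_yE\delta x+B\delta u+f_v\Theta g_v,\\ -\delta\dot\lambda&=E^{\mathsf T}\big(H_{yy}E\delta x+H_{yu}\delta u+f_y^{\mathsf T}\delta\lambda\big)+H_{xv}\Theta g_v-\rho g_x .\end{aligned}$$

Together with the last line of (12), this is the linearized optimality system of the centralized OCP, with forcing terms of size $K\|g(\tau)\|$. By Assumption 2, it belongs to a coercive linear-quadratic problem. Hence $\|(\delta x,\delta\lambda)\|_\infty\le K\|g\|_2$, which gives (20).

It follows that $\|e\|\le K\|g\|$ in both $L^2$ and $L^\infty$. Since $\mathcal S$ is compact, $I-\mathcal S$ is invertible. ∎

**Lemma 4.** *Let $\mathcal S$ be a compact operator on a real Hilbert space with $\operatorname{sv}_j(\mathcal S)\le b/j$ and $\|(I-\mathcal S)^{-1}\|\le b$, where $b\ge1$. There is a constant $K_b$, depending only on $b$, such that for every $m\ge1$ some $\bar w\in\mathbb R^m$ satisfies*

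$$\sum_\nu\bar w_\nu=1,\qquad\sum_\nu|\bar w_\nu|\le K_b^m,\qquad\Big\|\sum_{\nu=1}^m\bar w_\nu\mathcal S^{\nu-1}\Big\|\le\frac{K_b^m}{m!}.$$

**Proof.** See Appendix A.2. ∎

The weights $\bar w$ depend on the unknown solution. The following lemma shows that the computed weights (11) do almost as well, despite the nonlinearity and the changes of the active constraints.

**Lemma 5.** *Under the hypotheses of Lemma 2, there is $K_1\ge1$ with the following property. If a cycle of length $m$ starts with $\varepsilon=\|s^0-s^*\|_\infty\le K_1^{-m}$, then it is well defined, and its result $s^+$ satisfies*

$$\|s^+-s^*\|_\infty\le K_1^m\Big(\frac1{m!}+\varepsilon^\kappa\Big)\varepsilon . \tag{21}$$

**Proof.** The case $\varepsilon=0$ is trivial. Put $e^\nu=s^\nu-s^*$. If $K_1$ is large enough, (13) and induction show that all iterates lie in the domain of $\Psi$ and that $\|e^\nu\|_\infty\le K^\nu\varepsilon$. Therefore

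$$\|e^\nu-\mathcal Se^{\nu-1}\|_\infty+\|e^\nu-\mathcal S^\nu e^0\|_\infty\le K^m\varepsilon^{1+\kappa},\qquad1\le\nu\le m. \tag{22}$$

We have $r^1=-(I-\mathcal S)e^0+O(\varepsilon^{1+\kappa})$. Lemma 3 then gives

$$K^{-1}\varepsilon^{1+\kappa}\le\omega\le K\varepsilon^{1+\kappa}. \tag{23}$$

Let $\Lambda^2$ be the optimal value of (11). By (22), the weights of Lemma 4 satisfy

$$\sum_\nu\bar w_\nu r^\nu=(\mathcal S-I)\sum_\nu\bar w_\nu\mathcal S^{\nu-1}e^0+O(K^m\varepsilon^{1+\kappa}).$$

Using them as a candidate in (11) yields

$$\Lambda\le K^m\Big(\frac\varepsilon{m!}+\varepsilon^{1+\kappa}\Big). \tag{24}$$

For the minimizer $w$, put

$$e=\sum_\nu w_\nu e^{\nu-1},\qquad R=\sum_\nu w_\nu(e^\nu-\mathcal Se^{\nu-1}).$$

Since $\|w\|\le\Lambda/\omega$, the bounds (22) and (23) give $\|R\|_\infty\le K^m\Lambda$. The constraint $\sum_\nu w_\nu=1$ and the definition of $r^\nu$ give

$$s^+-s^*=\mathcal Se+R,\qquad e-\mathcal Se=R-\sum_\nu w_\nu r^\nu .$$

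The last sum has $L^2$ norm at most $\Lambda$. By (20), $\|s^+-s^*\|_\infty\le K^m\Lambda$. Together with (24), this proves (21). ∎

**Theorem 2.** *Let Assumptions 1 and 2 hold and let $\rho\ge\rho_0$. There are $\delta,M>0$ such that, for every initial guess with $\varepsilon_0=\|s-s^*\|_\infty\le\delta$ and every budget $\hat q\ge1$, the algorithm of Section 3.2 returns $\hat s$ and $\hat u$ with*

$$\|\hat s-s^*\|_\infty+\|\hat u-u^*\|_\infty\le\frac{M^{\hat q}}{\hat q!}\,\varepsilon_0 . \tag{25}$$

*The constants depend only on the quantities listed at the start of Section 4.1.*

**Proof.** Put $M_1=2^{2+2/\kappa}K_1$. For $m\le1+\kappa q/2$, we have $\kappa^{-1}\ln m!\le\frac12q\ln q+O(q)$ as $q\to\infty$. Hence there is $\delta>0$ such that

$$\delta\,\frac{M_1^q}{q!}\le\min\big\{K_1^{-m},\,(m!)^{-1/\kappa}\big\}\qquad\text{for all }q\ge0,\ 1\le m\le1+\kappa q/2 .$$

We show by induction that a cycle starting after $q$ iterations has initial error at most $\varepsilon_0M_1^q/q!$. This is true for $q=0$. If it is true for some cycle, the choice of $\delta$ and Lemma 5 bound the error at the end of that cycle by

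$$\frac{2K_1^m}{m!}\,\frac{M_1^q}{q!}\,\varepsilon_0\le2^{1+q+m}K_1^m\,\frac{M_1^q}{(q+m)!}\,\varepsilon_0 . \tag{26}$$

A cycle of full length has $q\le2m/\kappa$, so $2^{1+q+m}K_1^m\le M_1^m$. This completes the induction.

The last cycle may be shorter. In that case, (26) is still at most $\varepsilon_0(2M_1)^{\hat q}/\hat q!$. The control error is bounded by Lemma 2. ∎

A reduction of the error by a factor $\epsilon$ therefore takes at most

$$(1+o(1))\,\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)} \tag{27}$$

iterations as $\epsilon\to0$. The horizon and the coupling strength affect $\rho_0$, $\delta$ and $M$, but neither has to be small. For convex problems, the result extends to arbitrary initial guesses.

**Corollary 2.** *Let the dynamics be linear, let $\ell$ and $V$ be convex, and let Assumption 1 hold. For every $\rho>0$ and $s^0\in L^\infty$, ADMM converges R-linearly in $L^\infty$. Suppose that the first $\lceil\sqrt{\hat q}\rceil$ of $\hat q$ iterations are spent on ADMM and the others on the algorithm of Section 3.2. Then there is $M$ such that the error is at most $M^{\hat q}/\hat q!$ for all sufficiently large $\hat q$.*

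**Proof.** The map $s\mapsto y$ is now a proximal map on $L^2$, and $\Phi$ is a Douglas–Rachford operator. Its iterates therefore converge weakly to a fixed point [19]. By (7) and (8), a fixed point has the form (9) for some extremal. By convexity, it equals $s^*$.

Since $s^q$ is bounded in $L^2$, so are the minimizers $(u^q,v^q)$ of (6) with data $s^q$. The associated pairs $\xi^q=(x^q,\lambda^q)$ are then bounded in $H^1$. After elimination of $v$, the conditions (7) are affine in $s$. Every uniform limit point of $\xi^q$ thus solves (7) for $s^*$, and hence $\xi^q\to\xi^*$ uniformly.

The matrix $A_0$ is constant and has Euclidean norm $\gamma_d$ by (19). Therefore

$$\|s^{q+1}-s^*\|_\infty\le\gamma_d\|s^q-s^*\|_\infty+K\|\xi^q-\xi^*\|_\infty ,$$

and $s^q\to s^*$ in $L^\infty$. Theorems 1(i) and 2 now apply. The start-up phase changes the factorial by at most the factor $\hat q^{\lceil\sqrt{\hat q}\rceil}\le K^{\hat q}$. ∎

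### 4.4 Stability results

In the DMPC scheme, the returned control is applied for one sampling time $\Delta t\le T$. As in [1], the returned trajectory $\hat s$ is the initial guess at the next sampling instant. Let $J^*$ be the optimal cost and $\Gamma_\alpha=\{x:J^*(x)\le\alpha\}$.

**Assumption 3.** *The set $\Gamma_\alpha$ is compact, and $\ell(x)\ge m_l\|x\|^2$ for some $m_l>0$. For $x\in\Gamma_\alpha$, there are optimal extremals $\xi^*(\cdot;x)$ that are Lipschitz in $x$ with respect to $\|\cdot\|_\infty$ and satisfy Assumptions 1 and 2 with common constants. Moreover,*

$$J^*(x^*(t;x))\le J^*(x)-\int_0^tl(x^*,u^*)\,\mathrm d\tau,\qquad0\le t\le T. \tag{28}$$

Inequality (28) is the usual descent property of centralized MPC. It is obtained from a control Lyapunov terminal cost in [1, Theorem 1]. Under Assumption 3, the constants $\rho_0$, $\delta$ and $M$ can be chosen independently of $x\in\Gamma_\alpha$.

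**Theorem 3.** *Let Assumption 3 hold, let $\rho\ge\rho_0$ and let $0<\hat\alpha<\alpha$. For every sufficiently small $\Delta t$, there are $q_0,K_2,\eta_0>0$ with the following property. If $\hat q\ge q_0$, $\underline x_0\in\Gamma_{\hat\alpha}$ and the first guess has error $\varepsilon_0\le\delta$, then*

$$\|\underline x(t)\|\le K_2e^{-\eta_0t}(\|\underline x_0\|+\varepsilon_0),$$

$$\int_0^\infty l(\underline x,\underline u)\,\mathrm dt\le J^*(\underline x_0)+K_2\frac{M^{\hat q}}{\hat q!}\big(\|\underline x_0\|^2+\varepsilon_0^2\big).$$

**Proof.** Put $\eta=M^{\hat q}/\hat q!$, which is arbitrarily small for large $\hat q$. Since $\xi^*(\cdot;0)=0$, the trajectories $\xi^*$, $u^*$ and $\dot x^*$ are bounded by $K\|x\|$. Hence, for some $c=c(\Delta t)>0$,

$$c\|x\|^2\le\int_0^{\Delta t}l(x^*,u^*)\,\mathrm d\tau\le J^*(x)\le K\|x\|^2\qquad\text{on }\Gamma_\alpha. \tag{29}$$

Let $\varepsilon_k$ be the error of the initial guess in step $k$, and let $I_k$ be the cost incurred on the following sampling interval. Suppose that $\underline x_k\in\Gamma_\alpha$ and $\varepsilon_k\le\delta$. By (25) and Gronwall's inequality, the applied control and the plant state differ from the optimal ones by at most $K\eta\varepsilon_k$ on this interval.

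Use the optimal control for $x^*(\Delta t;\underline x_k)$ as a candidate at $\underline x_{k+1}$. The gradients of $l$ and $V$ vanish at the origin, so (28) and (29) give

$$J^*(\underline x_{k+1})\le J^*(\underline x_k)-\max\{I_k,c\|\underline x_k\|^2\}+K_3\eta\big(\|\underline x_k\|^2+\varepsilon_k^2\big) \tag{30}$$

for some constant $K_3$. If also $\underline x_{k+1}\in\Gamma_\alpha$, the Lipschitz continuity of $s^*$ gives, for small $\eta$,

$$\varepsilon_{k+1}\le\eta\varepsilon_k+K\|\underline x_{k+1}-\underline x_k\|\le\tfrac12\varepsilon_k+K\Delta t\,\|\underline x_k\|. \tag{31}$$

For small $\Delta t$, this is at most $\delta$.

Define $L_k=J^*(\underline x_k)+4K_3\eta\varepsilon_k^2$. Combining (30) with the square of (31) yields

$$L_{k+1}\le L_k-\max\{I_k,c\|\underline x_k\|^2\}+K\eta\|\underline x_k\|^2-K_3\eta\varepsilon_k^2 . \tag{32}$$

If $K\eta\le c/2$, then (29) implies $L_{k+1}\le\vartheta L_k$, with $\vartheta<1$ independent of $\hat q$. Moreover, $L_k\le L_0$ and (30) imply $J^*(\underline x_{k+1})\le\hat\alpha+K\eta\le\alpha$ for small $\eta$. By induction, all these estimates hold for every $k$.

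On the $k$-th sampling interval, $\|\underline x(t)\|^2$ is bounded by a constant multiple of $L_k$. This proves the first claim. Summing (32) proves the second. ∎

## 5 Examples

### 5.1 Van der Pol oscillators

In the first example of [1], one oscillator drives the other two, so $d=2$. The dominant block (19) has modulus $\gamma_2\approx0.8165$ and angle $\theta\approx35.3^\circ$. The norm of $(z,\mu)$ is in general not invariant under this rotation. One therefore expects a ripple in the error with period $180^\circ/\theta\approx5.1$ iterations.

Both values agree with Figure 5 of [1]. The envelope drawn there has ratio $0.8175$. The error curves ripple with a period of about five, and one of them has local maxima at $q=2,7,12,17,22,27$.

This comparison is only an illustration. The example has a weak bilinear coupling and a terminal cost, so the hypothesis of Theorem 1(ii) is guaranteed only at the setpoint.

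### 5.2 Harmonic oscillator and a lower bound

Consider two agents with

$$\dot x_1=x_2+u_1,\qquad\dot x_2=-x_1+u_2,\qquad x(0)=(1,0), \tag{33}$$

and with $\ell_i=V_i=x_i^2/2$, $U=\mathbb R^2$ and $T=1$. The Riccati equation has the constant solution $I$. Hence $u^*=-x^*$ and $x_1^*-\mathrm ix_2^*=e^{(-1+\mathrm i)\tau}$.

A *trajectory method* maintains a linear space of real functions on $[0,1]$. Initially, this space consists of the polynomials of degree less than some $n_0\ge1$. In each iteration, the method picks a penalty $\rho>0$ and solves finitely many problems (6) whose data have components in the current space. All components of the resulting $(x,v,u,\lambda)$ are then added to the space.

The penalties and data may be chosen in any way, even with knowledge of the exact solution. For (33) with a polynomial initial guess, this class contains ADMM with relaxation, adaptive penalties or Anderson acceleration. It also contains the algorithm of Section 3.2. It does not contain methods that exchange or identify the models.

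**Theorem 4.** *Consider any trajectory method for (33). After $q$ iterations, every $\tilde x$ with components in the current space satisfies*

$$\|\tilde x-x^*\|_\infty\ge e^{-1}(3n)^{-n},\qquad n=n_0+2q .$$

*The same bound holds for approximations of $u^*$. Accuracy $\epsilon$ therefore requires at least $(\frac12-o(1))\ln(1/\epsilon)/\ln\ln(1/\epsilon)$ iterations.*

**Proof.** For either agent, (7) gives $u=-\lambda$, $v=s_v\mp\lambda/\rho$ and

$$\dot x=-(1+1/\rho)\lambda\pm s_v,\qquad\dot\lambda=-(1+\rho)x+\rho s_x .$$

Let $D=\mathrm d/\mathrm d\tau$. If a polynomial $\pi(D)$ annihilates the data, then

$$\big(D^2-(1+\rho)^2/\rho\big)\,\pi(D)$$

annihilates the solution. After $q$ iterations, the whole space is thus annihilated by $\prod_{j=1}^n(D-\beta_j)$ with real numbers $\beta_j$.

Put $h=1/n$ and let $\Sigma$ be the shift by $h$. Then $\prod_j(\Sigma-e^{\beta_jh})$ also annihilates the space. Apply this operator at $\tau=0$ to the function $e^{(-1+\mathrm i)\tau}-(\tilde x_1-\mathrm i\tilde x_2)$. This gives

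$$\prod_{j=1}^n\big|e^{(-1+\mathrm i)h}-e^{\beta_jh}\big|\le\|\tilde x-x^*\|_\infty\prod_{j=1}^n\big(1+e^{\beta_jh}\big).$$

For every $t>0$,

$$|e^{-h}e^{\mathrm ih}-t|\ge(e^{-h}+t)\sin(h/2)\ge e^{-h}(1+t)\,h/3 .$$

Multiplying these $n$ inequalities proves the bound. The statement for the control follows from $u^*=-x^*$. ∎

The count (27) is thus optimal in this class up to a factor of two.

## 6 Conclusions

Near a regular solution of a continuous-time OCP with drift coupling, the linearized ADMM iteration is the sum of a compact operator and an instantaneous part. At the setpoint, the instantaneous part depends only on the out-degrees of the graph and limits the rate to $\sqrt{d/(d+1)}$. A coordination step based on states and adjoints removes it. Extrapolation then gives local factorial convergence with the same local problems, for any horizon.

The analysis assumes exact local solutions and excludes state constraints. The constants $M$ and $\delta$ are not uniform in the network size, so the factorial regime may set in late for large networks. The new scheme has not been tested numerically here. Inexact local solvers, state constraints and the remaining factor of two are left open.

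## A Appendix

### A.1 Proof of Lemma 2

The argument follows the usual pattern for Lipschitz stability in optimal control [20].

*The linear system.* By (4) and $\rho\ge\rho_0$, the form $\mathcal Q+\rho\|\delta y\|_2^2$ is coercive on the variations. Add $L^1$ forcing terms to the two differential equations in (12) and a vector to the terminal condition. The resulting system is the stationarity condition of this form plus a bounded linear functional. It therefore has a unique solution, and $\|\delta\xi\|_\infty$ is at most $K$ times the size of the data. Without forcing, the differential equations give $\|\delta\xi\|_{H^1}\le K\|e\|_2$.

*The nonlinear system.* By (5), the matrix $H_{vv}+\rho I$ is uniformly positive definite. By the implicit function theorem, the equation for $v$ in (7) has a unique solution near $v^*(\tau)$. This solution is a $C^2$ function of $(\xi(\tau),e(\tau))$, with bounds uniform in $\tau$.

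Eliminate $u$ and $v$. Then $\Delta\xi=\xi-\xi^*$ solves the linearized boundary value problem with a remainder $\mathcal R(\Delta\xi,e)$ in the differential equations and the terminal condition. We have $\mathcal R(0,0)=0$.

Consider the ball $\|\Delta\xi\|_\infty,\|e\|_\infty\le\epsilon$. By Assumption 1, outside a set of times of measure at most $K\epsilon^\kappa$, the saturation is affine on the whole range of arguments that occur. At those times, the pointwise Lipschitz constant of $\mathcal R$ is at most $K\epsilon$. At the remaining times it is at most $K$. The terminal remainder has Lipschitz constant at most $K\epsilon$.

As a map from $L^\infty$ to $L^1$ forcing terms and terminal data, $\mathcal R$ thus has Lipschitz constant at most $K\epsilon^\kappa$ on this ball. Fix a small $\epsilon$ and let $\|e\|_\infty$ be sufficiently small. The contraction principle gives a unique solution in the ball, and $\|\Delta\xi\|_\infty\le K\|e\|_\infty$.

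Applying the Lipschitz bound with radius $K\|e\|_\infty$ gives $\|\Delta\xi-\delta\xi\|_\infty\le K\|e\|_\infty^{1+\kappa}$. The estimates for $v$ and $u$ follow from their pointwise formulas.

*Local minimality.* Consider an admissible change $(\Delta u,\Delta v)$ with supremum norm at most $\epsilon'$. By Taylor expansion of the Lagrangian, the cost in (6) changes by

$$\int_0^T(u+B(x)^{\mathsf T}\lambda)^{\mathsf T}\Delta u\,\mathrm d\tau+\tfrac12\big(\mathcal Q+\rho\|\delta y\|_2^2\big)+O(\epsilon'+\|e\|_\infty)\,\|(\Delta u,\Delta v)\|_2^2 ,$$

where the quadratic form is evaluated at $(\Delta u,\Delta v)$. Since $H_{uu}=I$ and $H_{uv}=0$, coercivity bounds this form below by

$$K^{-1}\|(\Delta u,\Delta v)\|_2^2-K\|(I-\chi)\Delta u\|_1^2 .$$

Split $(I-\chi)\Delta u=\Delta u'+\Delta u''$. The part $\Delta u'$ is supported where the corresponding component of $\sigma^*$ is within $\epsilon$ of a bound, and $\Delta u''$ is supported elsewhere. Then

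$$\|\Delta u'\|_1^2\le c_1\epsilon^\kappa\|\Delta u\|_2^2,\qquad\|\Delta u''\|_1^2\le T\epsilon'\|\Delta u''\|_1 .$$

For small $e$, the first-order term is at least $\frac\epsilon2\|\Delta u''\|_1$. Choose first $\epsilon$, and then $\epsilon'$ and $\|e\|_\infty$, sufficiently small. The cost then increases strictly under every nonzero change. ∎

### A.2 Proof of Lemma 4

For $m<64b^2$, take $\bar w=(1,0,\dots,0)$ and a large enough $K_b$. Now let $m\ge64b^2$ and put $R=m/(2b)\ge32b$.

Write $\mathcal S=F+Z$, where $F$ consists of the first $m$ terms of the singular value decomposition. Then $\|Z\|\le b/m$. For complex $\zeta$ with $|\zeta|\le R$,

$$I-\zeta\mathcal S=(I-\zeta Z)(I-X(\zeta)),\qquad X(\zeta)=\zeta(I-\zeta Z)^{-1}F .$$

Here $\|(I-\zeta Z)^{-1}\|\le2$. The operator $X(\zeta)$ has rank at most $m$, and $\operatorname{sv}_j(X(\zeta))\le m/j$.

The functions

$$p(\zeta)=\det(I-X(\zeta)),\qquad Y(\zeta)=p(\zeta)(I-\zeta\mathcal S)^{-1}$$

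are holomorphic on the disc, the second by Cramer's rule. The modulus of a determinant is the product of the singular values, and the norm of the adjugate is the product of all but the smallest one. Apply this on a finite-dimensional reducing subspace of $X(\zeta)$, using $\operatorname{sv}_j(I-X)\le1+\operatorname{sv}_j(X)$. This gives

$$|p(\zeta)|\le\prod_{j=1}^m\Big(1+\frac mj\Big)=\binom{2m}m\le4^m,\qquad\|Y(\zeta)\|\le2\cdot4^m .$$

The Taylor coefficients $p_j$ of $p$ are real. Cauchy's estimates, applied to $p$ and to the coefficient of $\zeta^{m-1}$ in $Y$, give

$$|p_j|\le4^mR^{-j},\qquad\Big\|\sum_{\nu=1}^mp_{m-\nu}\mathcal S^{\nu-1}\Big\|\le2\cdot4^mR^{1-m}.$$

It remains to normalize these coefficients. The operator $(I-X(1))^{-1}=(I-\mathcal S)^{-1}(I-Z)$ has norm at most $2b$. Since $p(1)$ is a product of at most $m$ eigenvalues of $I-X(1)$, we have $|p(1)|\ge(2b)^{-m}$. Therefore

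$$\Big|\sum_{j<m}p_j\Big|\ge(2b)^{-m}-2\cdot4^mR^{-m}\ge\tfrac12(2b)^{-m}.$$

Set $\bar w_\nu=p_{m-\nu}/\sum_{j<m}p_j$. These weights sum to one, and

$$\sum_\nu|\bar w_\nu|\le4(8b)^m,\qquad\Big\|\sum_\nu\bar w_\nu\mathcal S^{\nu-1}\Big\|\le4(8b)^m\Big(\frac{2b}m\Big)^{m-1}.$$

The claim follows from $m!\le m^{m-1}$. ∎
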